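\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Zb}{{\mathbb{Z}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\Cc}{{\mathcal{C}}}
\newcommand{\Fc}{{\mathcal{F}}}
\newcommand{\Gc}{{\mathcal{G}}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp limits to nonparametric estimation with revisions for ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi proved that no countable class of stopping-time estimators can estimate every binary ergodic process to every prescribed accuracy, even with positive probability.
This theorem is extended to estimators that may revise their answers, and the exact range of the extension is determined.
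For accuracy \(1/k\) and strings of length \(n\), the threshold is of order \(k^2\log\log n\) revisions with one sample path.
With any finite number \(d\geq2\) of independent paths it is of order \(k\).
Below the threshold, every countable class fails almost surely on a generic binary coding of any aperiodic ergodic system, and hence on a zero-entropy process.
With any positive multiple of the threshold, the computable estimators suffice for all ergodic processes.
\end{abstract}
\begin{IEEEkeywords}
ergodic process, nonparametric estimation, mind change, reverse martingale, computable function.
\end{IEEEkeywords}

\section{Introduction}\label{sec-intro}
Let \(P\) be the law of a stationary ergodic process \(X_1,X_2,\ldots\) with values in \(\{0,1\}\).
We denote by \(S\) the set of nonempty binary strings, and put \(\Nb:=\{1,2,\ldots\}\) and \(\Omega:=\{0,1\}^{\Nb}\).
A string \(x\) has length \(|x|\), cylinder set \(\Delta(x)\subseteq\Omega\), and probability \(P(x):=P(\Delta(x))\).
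The prefix relation is written \(\sqsubseteq\).
For tuples of strings, \(\sqsubseteq\) and \(\Delta\) are understood coordinatewise.
Logarithms are to base \(2\).

Suppose that we are asked for \(P(x)\) to within \(1/k\).
If we may change our answer as often as we like, the ergodic theorem solves the problem.
If our first answer is final, Takahashi \cite{takahashi-some,takahashi-comp} showed that the problem has no solution: each countable class of estimators fails almost surely, for some \(x\) and \(k\), on a suitable zero-entropy process.
How many changes of answer can be allowed before this negative result breaks down?
We answer this question, for one sample path and for several independent paths.

Fix \(d\in\Nb\).
An \emph{estimator} is a partial function \(f(x,k,y)\in\Qb\), where \(x\in S\), \(k\in\Nb\), and \(y\) is a \(d\)-tuple of strings of equal length, such that
\[
f(x,k,y)\text{ defined},\ y\sqsubseteq z\ \Rightarrow\ f(x,k,z)\text{ defined}.
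\]
For \(\omega\in\Omega^d\), let \(\omega^t\) be the tuple of its prefixes of length \(t\).
The number of \emph{revisions} \(R_f(x,k,\omega)\) is the number of \(t\) for which \(f(x,k,\omega^t)\) is defined and differs from \(f(x,k,\omega^{t+1})\).
If an answer is given and is revised finitely often, its final value is denoted by \(f(x,k,\omega)\).
The event of success is
\begin{equation}\label{success}
\begin{aligned}
E_f(P):=\{\omega\mid \forall x,k\ \ &f(x,k,\omega)\text{ is defined and}\\
&|P(x)-f(x,k,\omega)|<1/k\}.
\end{aligned}
\end{equation}

A \emph{budget} is a function \(b:\Nb\times\Nb\to[0,\infty)\) that is nondecreasing in its first variable.
We call \(f\) a \emph{\((d,b)\)-estimator} if
\[
\forall x,k,\omega\quad R_f(x,k,\omega)\leq b(|x|,k).
\]
The estimators of \cite{takahashi-some,takahashi-comp} are the \((1,0)\)-estimators.
Put
\[
\beta_d(n,k):=
\begin{cases}
k^2\log\log 4n & \text{if } d=1,\\
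k & \text{if } d\geq 2,
\end{cases}
\]
and consider the condition
\begin{equation}\label{small}
\liminf_{k\to\infty}\ \inf_{n\in\Nb}\ \frac{b(n,k)}{\beta_d(n,k)}=0.
\end{equation}

Let \(T\) be any invertible ergodic transformation of \([0,1]\) that preserves Lebesgue measure \(\mu\).
For a measurable set \(A\), let \(P_A\) be the law of \((1_A(T^tz))_{t\geq1}\) when \(z\) has law \(\mu\).
The measurable sets, modulo null sets, form a complete metric space with distance \(\mu(A\triangle B)\).
Residual sets are taken in this space.

\begin{theorem}\label{th-neg}
Assume (\ref{small}), and let \(F\) be a countable set of \((d,b)\)-estimators.
Then there is a zero-entropy ergodic \(P\) such that
\begin{equation}\label{fail}
\forall f\in F\quad P^d(E_f(P))=0.
\end{equation}
In fact, for every \(T\) as above, (\ref{fail}) holds with \(P=P_A\) for a residual set of \(A\).
If \(\liminf_k b(1,k)/\beta_d(1,k)=0\), these statements remain true when only the string \(x=1\) is required in (\ref{success}).
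\end{theorem}

For example, with one path every budget that depends on \(k\) alone satisfies (\ref{small}), however fast it grows.
So does \(b(n,k)=2^nk^2/\log 2k\).
Condition (\ref{small}) cannot be weakened at all:

\begin{theorem}\label{th-pos}
Assume that (\ref{small}) fails.
Then for every ergodic \(P\) and every \(\delta>0\) there is a computable \((d,b)\)-estimator \(f\) with \(P^d(E_f(P))>1-\delta\).
\end{theorem}

There are only countably many computable estimators, so the two theorems give the following.

\begin{corollary}
For each \(d\) and each budget \(b\), the following are equivalent.
\begin{enumerate}
\item Condition (\ref{small}) holds.
\item For every countable set \(F\) of \((d,b)\)-estimators, some zero-entropy ergodic \(P\) satisfies (\ref{fail}).
\item For the set \(F\) of computable \((d,b)\)-estimators, some ergodic \(P\) satisfies (\ref{fail}).
\end{enumerate}
\end{corollary}

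Thus a second path reduces the threshold from \(k^2\log\log 4n\) to \(k\), and further paths do not change its order.
Section~\ref{sec-mix} contains two lemmas on mixtures of processes.
Theorems~\ref{th-neg} and \ref{th-pos} are proved in Sections~\ref{sec-neg} and \ref{sec-pos}.

\begin{remark}
The first assertion of Theorem~\ref{th-neg} for \(d=1\) and \(b=0\) is Theorem~1 of \cite{takahashi-some}, which is proved in \cite{takahashi-comp} by cutting and stacking.
Like that proof, ours uses the probabilities of long runs of zeros.
A result of B.~Weiss reported in \cite{takahashi-some} gives a quantitatively stronger form of failure for \(P(1)\), under the assumption that the estimators are weakly universally consistent.
We make no consistency assumption.
The negative results on forecasting \cite{gyorfi} and on testing \cite{yao} are of a different kind.
They concern quantities that cannot be learned even in the limit.
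\end{remark}

\begin{remark}
Bounds on the number of changes of answer go back to Putnam \cite{putnam}.
For a fixed function, upper bounds of order \(k^2\) on the number of \(1/k\)-jumps are classical, both for martingales \cite{pisier-xu} and for ergodic averages \cite{bourgain,jkrw}.
See also \cite{kachurovskii,kalikow-weiss} and, for pointwise asymptotics, \cite{catuogno}.
The factor \(k^2\) in Theorem~\ref{th-pos} is therefore to be expected.
Our contributions are the lower bounds for arbitrary estimators that need succeed only with positive probability, the exact cost \(\log\log 4n\) of treating all strings at once, and the order \(k\) for several paths.
\end{remark}

\begin{remark}
The process in (\ref{fail}) can also be taken to be very random.
Let \(T\) be isomorphic to fair coin tossing.
Factors of Bernoulli shifts are Bernoulli \cite{ornstein}, and residual sets are dense.
Hence (\ref{fail}) holds for Bernoulli processes arbitrarily close to fair coin tossing in the \(\bar d\)-distance.
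\end{remark}

\section{Towers and mixtures}\label{sec-mix}
Stationary laws carry the topology of convergence of \(P(x)\) for each \(x\).
The map \(A\mapsto P_A\) is continuous, since \(|P_A(x)-P_B(x)|\leq|x|\,\mu(A\triangle B)\).
A law is \emph{periodic} if it is uniform on the orbit of a periodic sequence.
We use Rokhlin's lemma (see \cite{shields}): for every \(m\) there are disjoint sets \(B,TB,\ldots,T^{m-1}B\) whose union has measure greater than \(1-1/m\).

\begin{lemma}\label{lem-tower}
Let \(0<\eta<\rho\leq1\), let \(A_0\) be measurable, and let \(\Cc\) be the closure of \(\{P_A\mid\mu(A\triangle A_0)<\rho\}\).
Then \(\Cc\) is convex, and it contains \((1-\eta)P_{A_0}+\eta Q\) for every finite mixture \(Q\) of periodic laws.
\end{lemma}
\begin{proof}
Let \(\theta\in[0,1]\), and let \(B_m\) be the union of the lowest \(\lfloor\theta m\rfloor\) levels of a Rokhlin tower of height \(m\).
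Then \(\mu(B_m)\to\theta\) and \(\mu(B_m\triangle T^{-1}B_m)\to0\).
Every weak limit point of \(1_{B_m}\) in \(L^2\) is invariant, and so equals \(\theta\).
Hence \(\mu(E\cap B_m)\to\theta\mu(E)\) for every measurable \(E\).

Given \(A\) and \(A'\), put \(A_m:=(A\setminus B_m)\cup(A'\cap B_m)\) for \(m\geq1\).
Outside a set of measure tending to zero, the points \(z,Tz,\ldots,T^{|x|}z\) lie all in \(B_m\) or all in its complement.
Therefore
\begin{align*}
P_{A_m}&\to(1-\theta)P_A+\theta P_{A'},\\
\mu(A_m\triangle A_0)&\to(1-\theta)\mu(A\triangle A_0)+\theta\mu(A'\triangle A_0).
\end{align*}
This proves convexity.
Taking \(A=A_0\) and \(\theta=\eta\), we also get \((1-\eta)P_{A_0}+\eta P_{A'}\in\Cc\) for every \(A'\).
Each periodic law is a limit of laws \(P_{A'}\): write the periodic sequence along the levels of a tall tower, and let \(A'\) be the union of the levels marked \(1\).
Closedness and convexity of \(\Cc\) finish the proof.
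\end{proof}

The next lemma turns a martingale of stationary laws into revisions along a single sample.
Fix \(S_0\subseteq S\).
From here to the end of Section~\ref{sec-neg}, only strings \(x\in S_0\) are required in the definition of \(E_f(P)\).

Let \(f\) be a \((d,b)\)-estimator and let \(v=(v_1,\ldots,v_d)\) be a tuple of strings of equal length.
Let \(G\) be a set of stationary laws whose closure \(\Cc\) is convex.
Assume that, for some \(a>0\),
\begin{gather}
a\leq\textstyle\prod_{r=1}^d P_r(v_r)\leq2a\quad(P_1,\ldots,P_d\in\Cc),\label{flat}\\
P^d(\Delta(v)\setminus E_f(P))<\tfrac1{16}P^d(\Delta(v))\label{dense}
\end{gather}
for all \(P\in G\).

A \emph{mixture tree} is a finitely branching rooted tree with a law \(Q_s\in\Cc\) at each node \(s\).
Each internal node \(s\) has a probability \(\pi(\cdot|s)\) on its children, and we require
\[
Q_s=\textstyle\sum_t\pi(t|s)Q_t.
\]
Run \(d\) independent walks from the root according to \(\pi\), each until it reaches a leaf.
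Let \(\tau\) be the number of edges common to all the walks, and assume \(\Eb\tau<\infty\).
Let \(\xi\) be a random element of \(S_0\) with \(|\xi|\leq n\); it may depend on the walks.
Given \(k\), call an edge \((s,t)\) \emph{large} if \(|Q_s(\xi)-Q_t(\xi)|\geq4/k\).
Let \(\Lambda\) be the number of large common edges.

\begin{lemma}\label{lem-tree}
If \(\Eb\Lambda\geq\Eb\tau/2\), then \(b(n,k)\geq(\Eb\tau-1)/8\).
\end{lemma}
\begin{proof}
We show that, without the assumption on \(\Lambda\),
\begin{equation}\label{tree-ineq}
b(n,k)\geq\tfrac12\Eb\Lambda-\tfrac18(\Eb\tau+1).
\end{equation}
By cutting the tree at depth \(H\), keeping \(\xi\), and using monotone convergence, we may assume that the tree has finite height \(H\).
Take \(\delta>0\) with \((H+1)\delta<1/k\).

We choose laws \(P_s\in G\) and lengths \(n_0>\cdots>n_{H+1}\), starting from \(n_{H+1}:=\max\{n,|v_1|\}\).
Suppose that all depths greater than \(j\) have been treated, and let \(s\) have depth \(j\).
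Put \(\bar P_s:=Q_s\) if \(s\) is a leaf, and \(\bar P_s:=\sum_t\pi(t|s)P_t\) otherwise.
Since \(\bar P_s\in\Cc\), there is \(P_s\in G\) within \(\delta\) of \(\bar P_s\) in total variation on strings of length \(n_{j+1}\).
By induction, the errors add up to at most \((H+1)\delta\), so
\begin{equation}\label{close}
|P_s(x)-Q_s(x)|<1/k\quad(|x|\leq n).
\end{equation}
Call a tuple \(y\) \emph{bad for \(s\)} if \(v\sqsubseteq y\) and, for some \(x\in S_0\) with \(|x|\leq n\), the value \(f(x,k,y)\) is undefined or differs from \(P_s(x)\) by at least \(1/k\).
If \(\omega^t\) is bad for \(s\) for infinitely many \(t\), then \(\omega\in\Delta(v)\setminus E_f(P_s)\).
By (\ref{flat}) and (\ref{dense}), we can choose \(n_j>n_{j+1}\) such that, for all \(s\) of depth \(j\),
\begin{equation}\label{bad}
P_s^d(\omega^{n_j}\text{ is bad for }s)<a/8.
\end{equation}

Next we attach strings to each walk, from its leaf toward the root, using randomness independent of the walks and of \(\xi\).
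At a leaf \(s\) of depth \(j\), draw a string \(W_j\) of length \(n_j\) from \(P_s\).
For an internal node \(s\) of depth \(j\), fix a coupling of the \(n_{j+1}\)-marginal of \(\bar P_s\) and the \(n_j\)-marginal of \(P_s\), under which the first string is a prefix of the second with probability at least \(1-\delta\).
Draw \(W_j\) from the conditional law of the second string given that the first is \(W_{j+1}\).
Backward induction shows the following: given that the walk visits \(s\), the string \(W_{j+1}\) has the marginal law of \(\bar P_s\), and \(W_j\) has the marginal law of \(P_s\).

Do this independently for the \(d\) walks.
With probability at least \(1-dH\delta\), the strings along every walk are nested.
Let \(O\) be the event that, for each \(r\), the leaf string of the \(r\)th walk extends \(v_r\).
By (\ref{flat}), the probability of \(O\) given the walks and \(\xi\) lies in \([a,2a]\).

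For \(j\leq\tau\), let \(s_j\) be the common node of depth \(j\), and let \(y_j\) be the tuple of strings attached to it.
Let \(B\) be the number of \(j\leq\tau\) for which \(y_j\) is bad for \(s_j\).
Given that all walks visit a node \(s\) of depth \(j\), the tuple \(y_j\) has the marginal law of \(P_s^d\).
Hence (\ref{bad}) gives \(\Eb B\leq a(\Eb\tau+1)/8\).

Suppose that \(O\) occurs and the strings are nested, so that \(v\sqsubseteq y_\tau\sqsubseteq\cdots\sqsubseteq y_0\).
If \(y_j\) is not bad for \(s_j\), then \(|f(\xi,k,y_j)-Q_{s_j}(\xi)|<2/k\) by (\ref{close}).
So each large common edge with no bad endpoint forces a revision between the two corresponding sample sizes.
Thus \(\Lambda-2B\leq b(n,k)\).
In all cases,
\[
(\Lambda-b(n,k))1_O\leq2B+H\cdot1_{\text{not nested}}.
\]
Taking expectations, we obtain
\[
a\Eb\Lambda-2a\,b(n,k)\leq\tfrac a4(\Eb\tau+1)+dH^2\delta.
\]
Letting \(\delta\to0\) proves (\ref{tree-ineq}).
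\end{proof}

\section{Proof of Theorem~\ref{th-neg}}\label{sec-neg}
Take \(S_0=S\), or \(S_0=\{1\}\) for the last assertion.
For \(f\in F\) and a tuple \(v\), let \(\mathcal A_{f,v}\) be the set of \(A\) for which \(P_A\) satisfies (\ref{dense}).
If \(P_A^d(E_f(P_A))>0\), then \(A\in\mathcal A_{f,v}\) for some \(v\), by L\'evy's zero-one law.
It suffices to show that every \(\mathcal A_{f,v}\) is nowhere dense.
Then (\ref{fail}) holds on a residual set, which is nonempty by Baire's theorem.
If \(T\) is an irrational rotation, every \(P_A\) is ergodic and has zero entropy.

Suppose that \(\mathcal A_{f,v}\) is dense in a nonempty open set.
Choose \(A_0\in\mathcal A_{f,v}\) in this open set, and note that \(P_{A_0}^d(\Delta(v))>0\).
Take a small ball about \(A_0\), and let \(G\) consist of the laws \(P_A\) with \(A\) in both the ball and \(\mathcal A_{f,v}\).
By continuity, the closure of \(G\) is the set \(\Cc\) of Lemma~\ref{lem-tower}, and (\ref{flat}) holds if the radius is small enough.
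Hence Lemma~\ref{lem-tree} applies.
Moreover, there is \(\eta>0\) such that
\[
\Phi(Q):=(1-\eta)P_{A_0}+\eta Q\in\Cc
\]
for every finite mixture \(Q\) of periodic laws.
Put \(K:=\lfloor\eta k/32\rfloor\), and let \(k\) be so large that \(K\geq2\).
We use three mixture trees.

\subsection{Several paths}
Let \(\delta_0\) and \(\delta_1\) be the point masses at the two constant sequences.
A node of weight \(w\in[0,1]\) carries the law \(\Phi((1-w)\delta_0+w\delta_1)\).
The root has weight \(1/2\), and nodes of weight \(0\) or \(1\) are leaves.
From an internal node of weight \(w\), the walk moves to weight \(w':=w+1/(2K)\) with probability \(w/w'\), and to weight \(0\) otherwise.
This is a mixture tree.

Take \(\xi=1\).
Every edge is large, because \(\eta/(2K)\geq4/k\).
Each walk reaches weight \(1\) with probability \(1/2\), along the same \(K\) edges.
So \(\Eb\tau\geq2^{-d}K\), and for all \(n\),
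\begin{equation}\label{low-1}
b(n,k)\geq b(1,k)\geq(2^{-d}K-1)/8.
\end{equation}
For \(d\geq2\) this contradicts the hypothesis.

\subsection{One path and one string}
Let \(d=1\).
Use the same laws and \(\xi=1\), but let \(w\) perform a symmetric random walk from \(1/2\), with steps \(\pm1/(2K)\), until it reaches \(0\) or \(1\).
The nodes are the finite histories of this walk.
All edges are large and \(\Eb\tau=K^2\), so
\begin{equation}\label{low-2}
b(1,k)\geq(K^2-1)/8\geq K^2/16.
\end{equation}
Together with (\ref{low-1}), this proves the last assertion of the theorem.

\subsection{One path and long strings}
Let \(d=1\), \(S_0=S\), \(n\geq16\), and \(h:=\lfloor\log\log n\rfloor-1\geq1\).
For \(j\geq0\), let \(\Pi_j\) be the periodic law obtained by repeating \(0^{2^j-1}1\).
Then
\begin{equation}\label{runs}
\Pi_j(0^{2^i})=\max\{0,1-2^{i-j}\}.
\end{equation}
This is nondecreasing in \(j\), is \(0\) for \(j\leq i\), and is at least \(1/2\) for \(j>i\).
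For an interval \(I\) of integers, let \(\Pi_I\) be the average of \(\Pi_j\) over \(j\in I\).

The walk now has \(h\) rounds, and begins with the interval \(\{0,\ldots,2^{h+1}-1\}\).
In a round, the current interval \(I\) has \(2m\) elements, where \(m\) is even, and has lower and upper halves \(I_0\) and \(I_1\).
A weight \(w\) performs the random walk of the preceding subsection, and the current node carries the law
\[
\Phi((1-w)\Pi_{I_0}+w\Pi_{I_1}).
\]
When \(w\) reaches \(0\) or \(1\), the current interval becomes \(I_w\).
The last law of a round equals the first law of the next, so this is a mixture tree.
We have \(\Eb\tau=hK^2\).
At the end, choose \(i\) uniformly from the two remaining indices and put \(\xi:=0^{2^i}\).
Then \(|\xi|\leq2^{2^{h+1}}\leq n\).

Fix a round and condition on the walk up to the end of that round.
By symmetry, \(i\) is uniform on the surviving half of \(I\).
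So with probability \(1/2\) it is one of the middle \(m\) elements of \(I\).
In that case at least \(m/2\) indices \(j\in I_0\) satisfy \(j\leq i<j+m\), and (\ref{runs}) gives
\[
\Pi_{I_1}(\xi)-\Pi_{I_0}(\xi)=\frac1m\sum_{j\in I_0}\big(\Pi_{j+m}(\xi)-\Pi_j(\xi)\big)\geq\frac14.
\]
Since \(\eta/(8K)\geq4/k\), every edge of the round is then large.
Thus \(\Eb\Lambda\geq\Eb\tau/2\), and Lemma~\ref{lem-tree} gives \(b(n,k)\geq hK^2/16\).

We have \(\log\log4n\leq h+3\leq4h\) for \(n\geq16\), and \(\log\log4n<3\) for \(n<16\).
Using (\ref{low-2}) in the latter case, we get
\[
b(n,k)\geq\tfrac1{64}\lfloor\eta k/32\rfloor^2\log\log4n
\]
for all \(n\) and all \(k\geq64/\eta\).
This contradicts (\ref{small}).\hfill\(\square\)

\section{Proof of Theorem~\ref{th-pos}}\label{sec-pos}
Paths can be ignored, so we assume \(d\in\{1,2\}\).
We construct a computable estimator \(g\), with no budget, such that for every nonperiodic ergodic \(P\) and \(P^d\)-almost every \(\omega\),
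\begin{equation}\label{goal}
\omega\in E_g(P)\quad\text{and}\quad
\lim_{k\to\infty}\sup_{x\in S}\frac{R_g(x,k,\omega)}{\beta_d(|x|,k)}=0.
\end{equation}
The theorem will follow by truncating \(g\).
We write \(|\cdot|_2\) for the Euclidean norm, and \(\|\phi\|:=\sup_{x\in S}|\phi(x)|\).

\subsection{Two martingale inequalities}
For a sequence \(Y=(Y_t)\) in a Euclidean space, let \(N_\alpha(Y)\) be the supremum of the \(R\) for which there are \(t_0<\cdots<t_R\) with \(|Y_{t_l}-Y_{t_{l-1}}|_2\geq\alpha\) for \(1\leq l\leq R\).
Put
\[
V(Y):=\sup_{\alpha>0}\alpha^2N_\alpha(Y).
\]
The first lemma is a localized exponential form of the martingale jump inequality.
Its proof combines the usual stopping times \cite{pisier-xu} with Garsia's energy inequality \cite{garsia} and a supermartingale of the kind used in \cite{delyon}.

\begin{lemma}\label{lem-one}
There is an absolute constant \(C\) with the following property.
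Let \((Y_t)_{0\leq t\leq L}\) and \((W_t)_{0\leq t\leq L}\) be a Euclidean and a real martingale for the same filtration, with \(|Y_t|_2^2\leq W_t\).
Then for \(\delta>0\) and \(\lambda\geq1\),
\[
\Pr\big(V(Y)>C\delta\lambda,\ \textstyle\sup_tW_t\leq\delta\big)\leq e^{-\lambda}.
\]
The same holds for infinite reverse martingales.
\end{lemma}
\begin{proof}
The last sentence follows by reversing finite segments and passing to the limit.
By scaling, let \(\delta=1\).
Let \((\Gc_t)\) be the filtration, and put
\[
e_t:=Y_t-Y_{t-1},\qquad c_t:=\Eb(|e_t|_2^2\mid\Gc_{t-1}),
\]
and \(\Sigma:=\sum_t(|e_t|_2^2+c_t)\).
Let \(\chi_t\) be the indicator of \(\{\max_{s\leq t}W_s\leq1\}\).
Put \(u_t:=\chi_t|e_t|_2^2+\chi_{t-1}c_t\) and \(U:=\sum_tu_t\), so that \(U=\Sigma\) when \(\chi_L=1\).

By orthogonality of the increments,
\[
\Eb\big(\textstyle\sum_{s>t}|e_s|_2^2\mid\Gc_t\big)\leq\Eb(|Y_L|_2^2\mid\Gc_t)\leq W_t.
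\]
Hence \(u_t\leq4+1\) and \(\Eb(\sum_{s\geq t}u_s\mid\Gc_t)\leq7\).
We have \(U^q\leq q!\sum_{t_1\leq\cdots\leq t_q}u_{t_1}\cdots u_{t_q}\), so successive conditioning gives \(\Eb U^q\leq q!\,7^q\).
Therefore \(\Eb e^{U/14}\leq2\), and
\begin{equation}\label{energy}
\Pr(U>42\lambda)\leq2e^{-3\lambda}\leq e^{-\lambda}/2.
\end{equation}

Fix an integer \(r\geq0\).
Let \(\theta_0:=0\), and let \(\theta_{l+1}\) be the first \(t>\theta_l\) with \(|Y_t-Y_{\theta_l}|_2\geq2^{-r}\), or \(\infty\) if there is none.
Let \(K_r\) be the number of \(l\geq1\) with \(\theta_l\leq L\).
Then \(N_{2^{1-r}}(Y)\leq K_r\).
Indeed, for a chain \(t_0<\cdots<t_R\) with jumps of size at least \(2^{1-r}\), one of \(Y_{t_l}\) and \(Y_{t_{l+1}}\) is at distance at least \(2^{-r}\) from \(Y_{\theta_l}\).
So \(\theta_l\leq t_l\) by induction.

For \(\theta_l<t\leq\min\{\theta_{l+1},L\}\), put
\[
\zeta_t:=2^r\langle Y_{t-1}-Y_{\theta_l},e_t\rangle,
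\]
and let \(Z_r:=\sum_t\zeta_t\).
The \(\zeta_t\) are martingale differences with \(|\zeta_t|\leq|e_t|_2\).
Expanding the squared increments of \(Y\) between the times \(\min\{\theta_l,L\}\), we find
\[
4^{-r}K_r\leq\textstyle\sum_t|e_t|_2^2+2^{1-r}Z_r.
\]
For real \(z\) we have \(e^{z-z^2}\leq1+z+z^2\).
For \(z\geq-1/2\) this follows from \(z-z^2\leq\ln(1+z)\), and otherwise the left side is less than \(3/4\).
Hence \(\Eb(e^{\zeta_t-\zeta_t^2}\mid\Gc_{t-1})\leq e^{c_t}\), and so \(\Eb e^{Z_r-\Sigma}\leq1\).
Outside an event of probability at most \(\sum_re^{-2^{r+1}\lambda}\leq e^{-\lambda}/2\), we have \(Z_r\leq\Sigma+2^{r+1}\lambda\) for all \(r\).
In that case
\[
4^{-r}K_r\leq3\Sigma+4\lambda\quad(r\geq0).
\]
If \(\chi_L=1\), only \(\alpha\leq2\) contributes to \(V(Y)\).
Choosing \(r\) with \(2^{1-r}\leq\alpha<2^{2-r}\), we get \(V(Y)\leq48U+64\lambda\).
Now apply (\ref{energy}).
\end{proof}

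For two sequences \(M\) and \(M'\) in \([0,1]^S\), let \(J_\alpha(M,M')\) be the supremum of the \(R\) for which there are \(t_0<\cdots<t_R\) with
\begin{align*}
\|M_{t_l}-M'_{t_l}\|&\leq\alpha&&(0\leq l\leq R),\\
\|M_{t_l}-M_{t_{l-1}}\|&\geq12\alpha&&(1\leq l\leq R).
\end{align*}
It is \(0\) if there is no such chain.
Thus only jumps between times of near agreement are counted.
For independent martingales, their number is of order \(1/\alpha\).

\begin{lemma}\label{lem-two}
Let \((M_t)_{0\leq t\leq L}\) and \((M'_t)_{0\leq t\leq L}\) be independent martingales in \([0,1]^S\), with expectations taken coordinatewise.
There is a random variable \(\Gamma\geq0\), with \(\Eb\Gamma\leq\Eb\|M_L-M'_L\|\), such that for all \(\alpha>0\) and \(m\in\Nb\),
\[
\Pr\big(J_\alpha(M,M')\geq m,\ \Gamma\leq\alpha m/8\big)\leq e^{-m/32}.
\]
\end{lemma}
\begin{proof}
The process \(D_t:=\|M_t-M'_t\|\) is a submartingale for the filtration \((\Gc_t)\) generated by \(M\) and \(M'\).
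Let \((\Gamma_t)\) be the predictable nondecreasing part of its Doob decomposition, with \(\Gamma_0=0\).
Put \(\Gamma:=\Gamma_L\), so that \(\Eb\Gamma\leq\Eb D_L\).
With \(\tau_0:=0\) and \(\min\emptyset:=\infty\), define
\begin{align*}
\sigma_l&:=\min\{t\geq\tau_{l-1}\mid D_t\leq\alpha\},\\
\tau_l&:=\min\{t>\sigma_l\mid\|M_t-M_{\sigma_l}\|\geq6\alpha\}.
\end{align*}
For a chain as in the definition of \(J_\alpha\), the triangle inequality and induction give \(\sigma_l\leq t_{l-1}\) and \(\tau_l\leq t_l\).
So \(J_\alpha\geq m\) implies \(\tau_m\leq L\).
Let
\[
O_l:=\{\tau_l\leq L,\ \Gamma_{\tau_l}-\Gamma_{\sigma_l}\leq\alpha\}.
\]
We claim that
\begin{equation}\label{cheap}
\Pr(O_l\mid\Gc_{\sigma_l})\leq3/4.
\end{equation}

This is trivial on \(\{\sigma_l=\infty\}\).
On \(\{\sigma_l=s\}\), work conditionally on \(\Gc_s\).
The continuations of \(M\) and \(M'\) are still independent martingales.
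Let \(\rho\) be the largest \(t\leq\min\{\tau_l,L\}\) with \(\Gamma_t-\Gamma_s\leq\alpha\).
Then \(\rho\geq s\), and \(\rho\) is a stopping time because \((\Gamma_t)\) is predictable.
By optional stopping,
\[
\Eb D_\rho=D_s+\Eb(\Gamma_\rho-\Gamma_s)\leq2\alpha.
\]
Now condition also on the whole sequence \(M\), and put \(q:=\Pr(O_l\mid M)\).
Then \(\tau_l\) is fixed and \(\rho\) is a stopping time for \(M'\), so \(\Eb(M'_\rho\mid M)=M'_s\).
On \(O_l\) we have \(\rho=\tau_l\), so \(M_\rho-M_s\) is a fixed vector of norm at least \(6\alpha\).
Off \(O_l\) we have \(\rho<\tau_l\), so \(\|M_\rho-M_s\|<6\alpha\).
By Jensen's inequality,
\begin{align*}
\Eb(D_\rho\mid M)&\geq\|\Eb(M_\rho-M_s\mid M)\|-D_s\\
&\geq6\alpha q-6\alpha(1-q)-\alpha.
\end{align*}
Averaging over \(M\) gives \(12\Eb q-7\leq2\), which is (\ref{cheap}).

If \(\tau_m\leq L\) and \(\Gamma\leq\alpha m/8\), then at least \(7m/8\) of the events \(O_1,\ldots,O_m\) occur.
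The events \(O_1,\ldots,O_{l-1}\) belong to \(\Gc_{\sigma_l}\).
By (\ref{cheap}) and the Azuma--Hoeffding inequality, so many occur with probability at most \(\exp(-2(m/8)^2/m)=e^{-m/32}\).
\end{proof}

\subsection{Construction of the estimator}
For \(i\geq0\) and \(r\leq d\), let \(\hat P^r_i(x)\) be the fraction of the positions \(1,\ldots,2^i\) at which an occurrence of \(x\) begins in the \(r\)th path.
For \(j\in\Nb\), put
\[
\phi_j(x):=
\begin{cases}
\hat P^1_{16^j}(x)&\text{if }|x|\leq j,\\
0&\text{otherwise.}
\end{cases}
\]
Given \(k\), let \(\alpha:=1/(30k)\).
Stage \(j\) is \emph{accepted} if
\begin{enumerate}
\item \(|\hat P^r_i(x)-\phi_j(x)|\leq\alpha/6\) whenever \(r\leq d\), \(|x|\leq j\), and \(16^j\leq i<2\cdot16^j\); and
\item \(\phi_j(x)\leq\alpha/6\) whenever \(|x|=j\).
\end{enumerate}
These conditions are decidable from a finite part of the sample.
The estimator \(g(x,k,\cdot)\) starts with the answer \(0\) and examines the stages in order.
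At an accepted stage \(j\), it replaces its answer by \(\phi_j(x)\) if the two differ by at least \(1/(2k)\).

Let \(P\) be ergodic and not periodic.
Then \(P\) has no atoms, so by compactness
\begin{equation}\label{atomless}
\lim_{n\to\infty}\max_{|x|=n}P(x)=0.
\end{equation}
The frequency of a string is at most that of any of its prefixes.
Hence (\ref{atomless}) and the ergodic theorem give, almost surely,
\begin{equation}\label{uniform}
\|\hat P^r_i-P\|\to0\quad\text{and}\quad\|\phi_j-P\|\to0.
\end{equation}
For each \(k\), all sufficiently late stages are therefore accepted.
Each answer is revised finitely often, and its final value differs from \(P(x)\) by at most \(1/(2k)\).
Thus \(P^d(E_g(P))=1\).

To count the revisions, we compare the frequencies with a dyadic reverse martingale, as in \cite{jkrw}.
The use of a long range of scales follows the idea of local stability in \cite{avigad}.

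Extend the first path to a stationary sequence \((X_t)_{t\in\Zb}\), and omit its superscript.
Let \(U_1,U_2,\ldots\) be independent fair bits, independent of \(X\), and put \(o_i:=\sum_{l\leq i}2^{l-1}U_l\).
Let \(M_i(x)\) be the fraction of the positions in
\[
B_i:=\{1-o_i,\ldots,2^i-o_i\}
\]
at which an occurrence of \(x\) begins.
The \(\sigma\)-fields
\[
\Fc_i:=\sigma\big((X_{t-o_i})_{t\in\Zb},U_{i+1},U_{i+2},\ldots\big)
\]
decrease, and \(M_i\) is \(\Fc_i\)-measurable.
By stationarity, \((X_{t-o_i})_t\) has the law of \(X\) and is independent of all the bits.
So, given \(\Fc_{i+1}\), the block \(B_i\) is equally likely to be either half of \(B_{i+1}\).
Thus \((M_i)\) is a reverse martingale, and \(M_i\) has the same law as \(\hat P_i\).
By (\ref{uniform}),
\begin{equation}\label{mean}
\Eb\|M_i-P\|\to0.
\end{equation}

Let \(\nu_x\) be the spectral measure on \([-\pi,\pi]\) of the indicator of \(\Delta(x)\).
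Its mass is at most \(1\).
Averaging over \(2^i\) shifts has a multiplier of modulus at most \(\min\{1,\pi/(2^i|\theta|)\}\).
Subtracting a shift by fewer than \(2^i\) places has a multiplier of modulus at most \(\min\{2,2^i|\theta|\}\).
Therefore
\begin{align*}
&\sum_i\Eb|\hat P_i(x)-M_i(x)|^2\\
&\quad\leq\int\sum_i\min\Big\{4^i\theta^2,\frac{4\pi^2}{4^i\theta^2}\Big\}\,d\nu_x(\theta)\leq\frac{16\pi}3<17.
\end{align*}
There are fewer than \(2^{j+1}\) strings of length at most \(j\).
So there is a nonrandom \(i(j)\), with \(16^j\leq i(j)<2\cdot16^j\), such that
\[
\sum_{|x|\leq j}\Eb|\hat P_{i(j)}(x)-M_{i(j)}(x)|^2\leq34\cdot8^{-j}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely there is \(j_*\) such that
\[
\max_{|x|\leq j}|\hat P_{i(j)}(x)-M_{i(j)}(x)|\leq2^{-j}\quad(j\geq j_*).
\]
If \(d=2\), construct an independent copy \(M'\) from the second path.
The same \(i(j)\) works for it, and we take \(j_*\) large enough for both paths.

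Suppose that stage \(j\geq\max\{j_*,\log180k\}\) is accepted.
Then \(2^{-j}\leq\alpha/6\), and the first condition gives \(|M_{i(j)}(x)-\phi_j(x)|\leq\alpha/3\) for \(|x|\leq j\).
For longer \(x\), apply this and the second condition to the prefix of length \(j\).
We obtain
\begin{equation}\label{track}
\|M_{i(j)}-\phi_j\|\leq\alpha/2,
\end{equation}
and likewise for \(M'\).

Consider the stages at which \(g(x,k,\cdot)\) is revised.
They all satisfy \(j\geq|x|\), and the values \(\phi_j(x)\) at consecutive ones differ by at least \(15\alpha\).
Discard those with \(j<\max\{j_*,\log180k\}\).
Their number is \(O(\log k)\), uniformly in \(x\).
By (\ref{track}), the remaining stages, if any, give indices \(i_0<\cdots<i_R\) with
\begin{equation}\label{chain}
2^{i_0}\geq|x|,\qquad|M_{i_l}(x)-M_{i_{l-1}}(x)|\geq14\alpha.
\end{equation}
If \(d=2\), we also have \(\|M_{i_l}-M'_{i_l}\|\leq\alpha\).
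It remains to bound \(R\).

\subsection{Two paths}
Here \(R\leq J_\alpha(M,M')\) for every \(x\).
Let \(J^I_\alpha\) be the same count restricted to indices \(i\geq I\), so that \(J_\alpha\leq I+J^I_\alpha\).
Fix \(\delta>0\).
Apply Lemma~\ref{lem-two}, with \(m=\lceil\delta k\rceil\), to the reversed segments \(I\leq i\leq I+L\), and let \(L\to\infty\).
Since \(\alpha m/8\geq\delta/240\), we get
\begin{align*}
&\Pr\big(\exists k\geq k_1\ \ J^I_{1/(30k)}\geq\delta k\big)\\
&\qquad\leq\frac{240}\delta\,\Eb\|M_I-M'_I\|+\sum_{k\geq k_1}e^{-\delta k/32}.
\end{align*}
Let \(k_1\to\infty\), and then \(I\to\infty\) using (\ref{mean}).
It follows that \(\limsup_kJ_{1/(30k)}/k\leq\delta\) almost surely.
This proves (\ref{goal}) for \(d=2\).

\subsection{One path}
A union bound over individual strings is too weak.
We group the strings by their periodic structure and control each group by one vector martingale.

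Let \(p\leq|x|\) be the least period of \(x\).
Write \(x=u^qu'\), where \(|u|=p\), \(q\geq1\), and \(u'\) is a proper prefix of \(u\), possibly empty.
The string \(u\) is not a power of a shorter string, so it differs from all its nontrivial rotations.
The \emph{type} of \(x\) is \(\gamma=(u,u',\ell)\), where \(\ell:=\lfloor\log q\rfloor\).
There are at most \(p2^p\) types with given \(p\) and \(\ell\), and
\begin{equation}\label{level}
1\leq\log(\ell+2)\leq\log\log4|x|.
\end{equation}

Fix a type, and put \(m:=2^\ell\) and \(x_q:=u^qu'\) for all \(q\geq1\).
Note that \(x_q\sqsubseteq x_{q+1}\).
Suppose that \(x_q\) occurs at positions \(t\) and \(t+s\), where \(0<s\leq(q-1)p\).
Then \(u\) occurs at offset \(s\) in \(u^q\).
So \(p\) divides \(s\), and consequently \(x_{q+1}\) occurs at \(t\).
This yields two facts.
\begin{itemize}
\item Occurrences of \(x_m\) are at least \(p\) apart. (For \(\ell=0\), use instead that \(p\) is the least period of \(x_1\).)
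\item If \(\ell\geq1\) and \(q\geq m\), the positions at which \(x_q\) occurs and \(x_{q+1}\) does not are more than \((q-1)p\geq mp/2\) apart.
\end{itemize}
Put \(a_{i,q}:=M_i(x_q)-M_i(x_{q+1})\geq0\).
For \(2^i\geq mp\), the two facts give
\[
M_i(x_m)\leq\frac2p,\qquad a_{i,q}\leq\frac3{mp}\quad(\ell\geq1,\ q\geq m).
\]
For these \(i\), define the reverse martingale
\[
Y^\gamma_i:=\big(M_i(x_m),\sqrt m\,a_{i,m},\ldots,\sqrt m\,a_{i,2m-1}\big),
\]
keeping only the first coordinate if \(\ell=0\).
Since \(\sum_{q\geq m}a_{i,q}\leq M_i(x_m)\), we have
\begin{equation}\label{norm}
|Y^\gamma_i|_2^2\leq W^\gamma_i:=\frac5pM_i(x_m)\leq\frac{10}{p^2}.
\end{equation}

If \(x=x_q\) has type \(\gamma\), then
\[
M_i(x)=M_i(x_m)-\textstyle\sum_{m\leq q'<q}a_{i,q'}.
\]
This is the inner product of \(Y^\gamma_i\) with a fixed vector of norm at most \(\sqrt2\).
As \(|x|\geq mp\), (\ref{chain}) implies \(R\leq N_\alpha(Y^\gamma)\).
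By (\ref{level}), it is enough to prove that almost surely
\begin{equation}\label{types}
\lim_{\alpha\to0}\ \sup_\gamma\frac{\alpha^2N_\alpha(Y^\gamma)}{\log(\ell+2)}=0.
\end{equation}
We apply Lemma~\ref{lem-one} three times.

\emph{Large periods.}
Take \(\delta=10/p^2\) and \(\lambda=3p+2\log(\ell+2)\).
The sum of \(e^{-\lambda}\) over all types is finite.
By (\ref{norm}) and the Borel--Cantelli lemma, almost surely all but finitely many types satisfy
\begin{equation}\label{large-p}
V(Y^\gamma)/\log(\ell+2)\leq50C/p.
\end{equation}

\emph{Many repetitions of a fixed period.}
Fix \(u\), \(u'\), and \(\delta>0\).
The variable \(\sup_{i\geq0}M_i(x_m)\) is nonincreasing in \(m\).
It tends to zero almost surely, by Doob's maximal inequality and (\ref{atomless}).
So \(\sup_iW^\gamma_i\leq\delta\) for all large \(\ell\).
Lemma~\ref{lem-one} with \(\lambda=2\log(\ell+2)\) and the Borel--Cantelli lemma give \(V(Y^\gamma)\leq2C\delta\log(\ell+2)\) for all large \(\ell\).
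As \(\delta\) is arbitrary, almost surely
\begin{equation}\label{large-l}
\lim_{\ell\to\infty}V(Y^{(u,u',\ell)})/\log(\ell+2)=0.
\end{equation}

\emph{A fixed type.}
Write \(Y=Y^\gamma\).
Deleting finitely many terms changes \(N_\alpha(Y)\) by a bounded amount, so for every \(I\),
\[
\limsup_{\alpha\to0}\alpha^2N_\alpha(Y)\leq V((Y_i)_{i\geq I}).
\]
Apply Lemma~\ref{lem-one} to \((Y_i-\Eb Y_I)_{i\geq I}\), with \(W_i=\Eb(|Y_I-\Eb Y_I|_2^2\mid\Fc_i)\).
Together with Doob's inequality, it shows that the right side exceeds \(C\delta\lambda\) with probability at most
\[
e^{-\lambda}+\delta^{-1}\Eb|Y_I-\Eb Y_I|_2^2.
\]
Let \(I\to\infty\) using (\ref{mean}), then \(\delta\to0\), and then \(\lambda\to\infty\).
We conclude that \(\alpha^2N_\alpha(Y^\gamma)\to0\) almost surely.

By (\ref{large-p}) and (\ref{large-l}), almost surely, for each \(\epsilon>0\) only finitely many types have \(V(Y^\gamma)>\epsilon\log(\ell+2)\).
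The preceding paragraph applies to each of them.
This proves (\ref{types}), and hence (\ref{goal}) for \(d=1\).

\subsection{Imposing the budget}
If \(P\) is periodic, then \(x\mapsto P(x)\) is rational-valued and computable, and no revision is needed.
Let \(P\) be nonperiodic.
Since (\ref{small}) fails, there are a rational \(c>0\) and \(k_0\) such that \(b(n,k)\geq c\beta_d(n,k)\) for all \(n\) and all \(k\geq k_0\).
Put \(b'(n,k):=ck^2\lfloor\log\log4n\rfloor\) if \(d=1\), and \(b'(n,k):=ck\) if \(d=2\).
The function \(b'\) is computable, and \(c\beta_d/2\leq b'\leq b\) for \(k\geq k_0\).

Given \(\delta>0\), by (\ref{goal}) there is \(k_1\geq k_0\) such that
\[
P^d\big(\forall x\ \forall k\geq k_1\ \ R_g(x,k,\omega)\leq b'(|x|,k)\big)>1-\delta.
\]
By (\ref{atomless}), there is a finitely supported \(\psi:S\to\Qb\) with \(\|\psi-P\|<1/k_1\).
For \(k<k_1\), let \(f\) answer \(\psi(x)\) and never revise.
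For \(k\geq k_1\), let \(f\) follow \(g\), but ignore all revisions after the first \(\lfloor b'(|x|,k)\rfloor\).
Then \(f\) is a computable \((d,b)\)-estimator, and \(P^d(E_f(P))>1-\delta\).\hfill\(\square\)

\end{document}
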